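# Online Learning of Noisy Data in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online kernel learning when each of the $d$ attributes of an instance carries noise of constant variance, and the learner sees at most $m$ noisy copies of each instance. The noise is then much larger than the instance, and the known regret bounds need a number of rounds that is a high power of $d$, or exponential in $d$.

We determine the limit of the minimax average regret, for every convex classification loss and every continuous rotation-invariant kernel. After $(d/m^2)^\alpha$ rounds, it equals the value of a noise-free, dimension-free game in which the predictor knows only the densities of certain sparse graphs in the data. This value is a step function of $\alpha$. It can jump only at $\frac12,\frac23,\frac34,\dots$ and at the integers, and the result holds at all other $\alpha$.

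Three regimes follow. With a constant number of copies, linear predictors can be learned to any fixed accuracy $\varepsilon$ in a number of rounds *sublinear* in $d$, namely $d^{1-\Theta(\varepsilon^{1/3})}$ for the squared loss. Every non-affine dot-product kernel takes $d^{1\pm o(1)}$ rounds. For the Gaussian kernel, no fixed polynomial suffices.

## 1 Introduction

When training data come from sensors, every attribute has its own measurement error. Cesa-Bianchi, Shalev-Shwartz and Shamir [4] asked how well one can predict on clean data after training on such measurements, without knowing the noise distribution. They showed that a few independent copies of each instance suffice for $O(\sqrt T)$ regret in $T$ rounds, with analytic losses and dot-product or Gaussian kernels. They also showed that one copy does not suffice. They left open whether nonlinear kernels admit stronger lower bounds, and what is gained by knowing the noise.

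Their bounds depend on the *total* variance of the noise. For $d$ sensors of variance $\sigma^2$, this is $\sigma^2d$. With the squared loss, the bounds then become nontrivial after about $d^{2n}$ rounds for a kernel of degree $n$, and after $e^{\Omega(d)}$ rounds for the Gaussian kernel. Averaging the noise away takes about $d$ copies of each instance.

We find the true cost of this noise. With $m$ copies per round, the relevant dimension is
$$D=d/m^2 .$$
We prove that $D^\alpha$ rounds are worth exactly one kind of information. The learner obtains the averages of products of inner products along graphs in which every set of $s$ vertices spans fewer than $\alpha s$ edges, and it obtains nothing else of use. Evaluating the resulting game gives the number of rounds needed for a small average regret $\varepsilon$.

| Kernel | Any loss | Squared loss |
|---|---|---|
| Linear | at most $D^{1-c(\varepsilon)}$, with $c(\varepsilon)>0$ | $D^{1-\Theta(\varepsilon^{1/3})}$ |
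| Non-affine dot product | $D^{1\pm o(1)}$ | $D^{1\pm o(1)}$ |
| Gaussian | $D^{C(\varepsilon)\pm o(1)}$, with $C(\varepsilon)\to\infty$ | $D^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ |

The lower bound in the second row assumes that the comparator's norm bound is a large enough constant. All upper bounds hold for arbitrary sequences and unknown noise with two moments. All lower bounds hold even for noise known to be Gaussian. So in high dimensions nonlinear kernels are provably harder than linear ones, and knowing that the noise is Gaussian changes none of the exponents.

Section 2 defines the model, and Section 3 develops the tools. Section 4 states the results. Section 5 proves the matching regret bounds, and Section 6 lists open questions. The appendix evaluates the game for specific kernels.

### 1.1 Related Work

The model, and the use of independent copies to remove the bias of a product, come from [4]. Work on high-dimensional regression with errors in variables usually assumes sparsity [3, 12]. Dang, Patil and Rinaldo [5] recently obtained minimax rates without sparsity. They treat Gaussian linear regression with a noisy test point and a sample size proportional to the dimension.

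The closest results are those of Kong and Valiant [10, 11]. They use products of inner products along cycles and paths to estimate the covariance spectrum, and the error of the best linear predictor, from sublinearly many clean samples. For the latter problem they prove matching bounds of the form $d^{1-\sqrt\varepsilon}$. Our estimator extends theirs to general graphs. In their setting these quantities can be estimated although prediction itself is impossible. We characterize the optimal *prediction* error, for general losses and kernels and at all non-critical exponents.

Our lower bound uses information percolation [1, 14], in the channel-comparison form of Polyanskiy and Wu [14]. The thresholds $k/(k+1)$ arise like the thresholds for trees in random graphs [8]. Our algorithm uses the random-window idea from selective prediction [7, 15]. The squared-loss calculations use the Chebyshev arguments familiar from Krylov methods [2, 13].

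## 2 Setting

Instances lie in the unit ball of $\mathbb R^d$, and labels lie in $\{-1,+1\}$. A prediction $a$ costs $\ell(ya)$, where $\ell:\mathbb R\to[0,\infty)$ is convex and is differentiable at $0$ with $\ell'(0)<0$. This includes the hinge, logistic and exponential losses, and the squared loss $\ell(a)=(1-a)^2$.

The kernel $\kappa(x,x')=\langle\Psi(x),\Psi(x')\rangle$ is a continuous function of $(\langle x,x'\rangle,\|x\|^2,\|x'\|^2)$ that is positive semidefinite in every dimension. The main examples are the two families of [4]:

*Dot-product kernels:* $\sum_n\beta_n\langle x,x'\rangle^n$, with $\beta_n\ge0$ and $\sum_n\beta_n<\infty$.

*Gaussian kernels:* $\exp(-\|x-x'\|^2/s^2)$.

Comparators have norm at most $B$. Predictions lie in $[-A,A]$, for a fixed $A\ge\max\{1,B\sup_x\sqrt{\kappa(x,x)}\}$. Let $L$ be the Lipschitz constant of $\ell$ on $[-A-1,A+1]$.

The adversary fixes in advance the examples $(x_t,y_t)$ and the distributions of noise vectors $Z_t$, subject to
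$$\mathbb EZ_t=0,\qquad \mathbb EZ_tZ_t^\top\preceq\sigma^2I .$$
In round $t$ the learner commits to a predictor $f_t$. It then sees $y_t$ and at most $m$ independent copies of $x_t+Z_t$. The minimax average regret is
$$R(d,T,m)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \frac1T\Big(\mathbb E\sum_{t=1}^T\ell(y_tf_t(x_t))-\min_{\|w\|\le B}\sum_{t=1}^T\ell(y_t\langle w,\Psi(x_t)\rangle)\Big).$$

The predictor $f_t$ need not belong to the comparison class. Section 4.3 shows that this freedom matters. Throughout, $\ell,\kappa,A,B$ and $\sigma>0$ are fixed.

## 3 Techniques

### 3.1 Pattern Densities

A *pattern* $F$ is a finite multigraph, with loops allowed, in which each vertex $u$ carries integers $a_u\ge0$ and $b_u\in\{0,1\}$. Given a distribution $P$ of examples and a point $x$, the *density* of $F$ is
$$t_F(P,x)=\mathbb E\Big[\prod_u y_u^{b_u}\langle x_u,x\rangle^{a_u}\prod_{\text{edges }uu'}\langle x_u,x_{u'}\rangle\Big],$$
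where the $(x_u,y_u)$ are independent draws from $P$. For example, put $\Sigma=\mathbb E_P[xx^\top]$ and $v=\mathbb E_P[yx]$. Then $\langle x,\Sigma^nv\rangle$ is the density of a path on $n+1$ vertices.

Let $e(U)$ count the edges, including loops, spanned by a vertex set $U$. A pattern is **$\alpha$-sparse** if $e(U)<\alpha|U|$ for every nonempty $U$. For $\frac{k-1}k<\alpha\le\frac k{k+1}$, these patterns are the forests whose components have at most $k$ vertices.

An *$\alpha$-statistic* is a vector
$$S(P,x)=\big(\|x\|^2,t_{F_1}(P,x),\dots,t_{F_N}(P,x)\big)\in[0,1]\times[-1,1]^N$$
in which every $F_i$ is $\alpha$-sparse. An *$\alpha$-rule* is a map $f=h\circ S$ with $h:\mathbb R^{N+1}\to[-A,A]$ Lipschitz. Define
$$V(\alpha)=\inf_{\alpha\text{-rules }f}\ \sup_P\Big\{\mathbb E_{(x,y)\sim P}\,\ell(yf(P,x))-\mathrm{opt}(P)\Big\},$$
where $\mathrm{opt}(P)=\inf_{\|w\|\le B}\mathbb E_P\,\ell(y\langle w,\Psi(x)\rangle)$. Here $P$ ranges over distributions of examples in unit balls of all finite dimensions. Passing to empirical measures shows that finitely supported $P$ give the same supremum.

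The definition of $V$ involves no noise, dimension or horizon. We call the numbers $\frac k{k+1}$ and $k$, for integers $k\ge1$, *critical*.

### 3.2 Estimating Sparse Patterns

Each occurrence of a vector $x_u$ in the product defining $t_F$ is a *slot*. Thus an edge has two slots, and a factor $\langle x_u,x\rangle$ has one. Suppose that $F$ has $|F|$ vertices and $q$ slots.

Fix $n$ examples, with empirical distribution $P_n$. For each example $i$ and slot $e$, let $X_i^e$ be an unbiased estimate of $x_i$ with covariance at most $\varsigma I$. Assume all these estimates are independent.

For each injective assignment of examples to vertices, form the product defining $t_F$, filling slot $e$ with the estimate $X^e_i$ of the assigned example $i$. Let $\hat t_F(x)$ be the sum of these products divided by $n^{|F|}$.

**Lemma 1.** *For every fixed $x$ in the unit ball,*
$$\mathbb E\big(\hat t_F(x)-t_F(P_n,x)\big)^2\le\frac{|F|^4}{n^2}+(2\max\{1,\varsigma\})^q\max_{U\ne\emptyset}\frac{\max\{1,\varsigma^2d\}^{e(U)}}{n^{|U|}} .$$

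*Proof.* The bias is at most the fraction of non-injective assignments, which is at most $|F|^2/n$.

Write $X_i^e=x_i+Z_i^e$ and expand. Group the random terms by the nonempty set $H$ of slots that receive noise, and by the assignment on the set $U$ of vertices owning those slots. Different groups are multilinear forms in different sets of independent centered vectors, so they are uncorrelated.

Within one product, the factors are independent. A factor $\langle Z,Z'\rangle$ has second moment at most $\varsigma^2d$, and there are at most $e(U)$ such factors. A factor with one noisy slot has second moment at most $\varsigma$.

A group contains at most $n^{|F|-|U|}$ products. After normalization, its second moment is therefore at most
$$n^{-2|U|}\max\{1,\varsigma\}^q\max\{1,\varsigma^2d\}^{e(U)}.$$
There are at most $2^q$ sets $H$, and at most $n^{|U|}$ groups for each. ∎

Dividing $m$ copies among the slots and averaging gives $\varsigma=\sigma^2/\lfloor m/q\rfloor$, so $\varsigma^2d=O(D)$. This explains both $D$ and the sparsity condition.

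### 3.3 Subdividing Edges

Once $\alpha>1$, an edge can be simulated by long paths. Let $j\ge0$ be an integer, and let $\alpha>\max\{1,j\}$. Choose an integer $L_0\ge1$ with $1+1/L_0<\alpha$, and set
$$q_N(\lambda)=1-(1-\lambda^{L_0})^N,\qquad z(x)=q_N(\Sigma)^{1/2}x .$$
Since $0\preceq\Sigma\preceq I$, we have $\|z(x)\|\le\|x\|$.

**Lemma 2.**

1. *For fixed $x$ and $x'\sim P$, $\mathbb E(\langle x,x'\rangle-\langle z(x),z(x')\rangle)^2\to0$ as $N\to\infty$, uniformly in $P$ and $x$.*
2. *Let $x_0=x$, and let $(x_u,y_u)$, $u\ge1$, be independent draws from $P$. Consider a finite product of labels, factors $\langle x_u,x\rangle$ with $u\ge1$, factors $\langle z(x_u),z(x_{u'})\rangle$ with $u,u'\ge0$, and at most $j$ factors $\|x_u\|^2$ for each $u\ge1$. Its expectation is a linear combination of $\alpha$-sparse densities, with coefficients independent of $P$ and $x$.*
3. *Every density with at most $j$ loops per vertex is a uniform limit of linear combinations of $\alpha$-sparse densities.*

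*Proof.* The expectation in (1) is at most $\sup_{\lambda\in[0,1]}\lambda(1-q_N(\lambda))^2$, which tends to zero.

For (2), expand each $\langle x_u,q_N(\Sigma)x_{u'}\rangle$ into paths with $n\ge L_0$ new vertices. Consider a vertex set $U$. If $U$ misses a new vertex of a path, that path contributes no more edges than it has new vertices in $U$. Otherwise it contributes at most $n+1\le(1+1/L_0)n$ edges. Each old vertex contributes at most $j$ loops. Hence $e(U)<\alpha|U|$.

For (3), replace each non-loop edge by $\langle z(x_u),z(x_{u'})\rangle$. All factors are bounded by one, so (1) and (2) give the claim. ∎

For $\alpha\le j+1$, an $\alpha$-sparse pattern has at most $j$ loops per vertex. Thus $V$ is constant on $(j,j+1]$ for each $j\ge1$. It is also constant on each $(\frac{k-1}k,\frac k{k+1}]$, where the set of patterns does not change.

### 3.4 Replacing Gaussian Noise by Erasures

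A very noisy look at every bit reveals no more than an exact look at a few random bits. The following statement is a special case of [14, Theorem 3 and Remark 3]. We include a proof for completeness.

**Lemma 3.** *Let a bit $Y$, finitely many signs $\xi_e$, and a random variable $C$ have any joint distribution. Let $W'_e=\beta\xi_e+N_e$, with independent standard Gaussians $N_e$. Let $\Gamma$ be an independent random set that contains each index independently with probability $p\ge\beta^2$. Then*
$$I(Y;W'\mid C)\le I(Y;\Gamma,\xi_\Gamma\mid C).$$

*Proof.* First take one sign and no $C$. Let $\phi(\pi)=I(\xi;W')$ when $\mathbb P(\xi=1)=\pi$, and let $f_\pm$ be the densities of $N(\pm\beta,1)$. By Cauchy–Schwarz,
$$-\phi''(\pi)=\int\frac{(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\frac{\int(\sqrt{f_+}-\sqrt{f_-})^2}{\pi(1-\pi)}\le\frac{\beta^2}{\pi(1-\pi)} .$$
So $pH_2-\phi$ is concave, where $H_2$ is the binary entropy in nats. Jensen's inequality, applied to $\mathbb P(\xi=1\mid Y)$, gives $I(Y;W')\le pI(Y;\xi)$. This is the claim for one sign.

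In general, replace the Gaussian observations one at a time, conditioning on $C$ and on all the other observations. ∎

## 4 Main Results

### 4.1 Algorithm

**Algorithm 1.**

*Parameters:* an $\alpha$-rule $h\circ S$ with patterns $F_1,\dots,F_N$, and an integer $J\ge2$.

1. Draw $j$ uniformly from $\{0,\dots,J-1\}$.
2. Divide the rounds into consecutive blocks of length $n=J^j\lfloor T/J^J\rfloor$.
3. In the first block, predict $0$.
4. In each later block, form the estimators of Section 3.2 from the preceding block, and use the predictor
$$x\mapsto h\big(\|x\|^2,\hat t_{F_1}(x),\dots,\hat t_{F_N}(x)\big).$$

For fixed parameters, a prediction takes time polynomial in $T$, $m$ and $d$.

**Theorem 1.** *For all $\alpha,\varepsilon>0$ there are a constant $m_0$ and parameters for Algorithm 1 with the following property. If $m\ge m_0$, $T\ge D^\alpha$ and $T\to\infty$, then the algorithm has average regret at most $V(\alpha)+\varepsilon+o(1)$.*

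### 4.2 Kernel Examples

Define $\alpha^*(\varepsilon)=\inf\{\alpha>0:V(\alpha)<\varepsilon\}$. By Theorem 1 and Theorem 3 below, this is the exponent of the number of rounds needed for average regret $\varepsilon$.

**Theorem 2.**

**(a)** *For the linear kernel, $\alpha^*(\varepsilon)<1$ for every $\varepsilon>0$. With the squared loss, $V(\alpha)=\Theta(k^{-3})$ for $\frac{k-1}k<\alpha\le\frac k{k+1}$. Hence $\alpha^*(\varepsilon)=1-\Theta(\varepsilon^{1/3})$ as $\varepsilon\to0$.*

**(b)** *For every dot-product kernel, $\alpha^*(\varepsilon)\le1$ for every $\varepsilon>0$. If $\beta_n>0$ for some $n\ge2$ and $B$ is large enough, then $\alpha^*(\varepsilon)=1$ for all small $\varepsilon$.*

**(c)** *For a Gaussian kernel, $\alpha^*(\varepsilon)$ is finite and tends to infinity as $\varepsilon\to0$. With the squared loss,*
$$\alpha^*(\varepsilon)=\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

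The three cases correspond to three kinds of graph. Gradient descent with a linear kernel generates only trees. A nonlinear dot-product kernel generates parallel edges. The Gaussian kernel also depends on $\|x\|^2$, which generates loops. The difficulty in (c) thus comes from instances of varying norm. On the unit sphere, the Gaussian kernel is a dot-product kernel.

### 4.3 No Learner Does Better

**Theorem 3.** *Let $\alpha>0$ be non-critical, and let $c>0$. If $d\to\infty$, $1\le m\le d^{1/2-c}$ and $T\le D^\alpha$, then*
$$R(d,T,m)\ge V(\alpha)-o(1).$$
*This holds even if the learner knows that the noise is $N(0,\sigma^2I)$.*

Since $V$ is constant near every non-critical point, Theorems 1 and 3 give our main result.

**Corollary 1.** *Let $\alpha>0$ be non-critical. If $m\to\infty$, however slowly, $m\le d^{1/2-c}$ and $T=(d/m^2)^{\alpha+o(1)}$, then*
$$\boxed{\,R(d,T,m)\longrightarrow V(\alpha).\,}$$

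These results also bound the number of copies, which gives a high-dimensional answer to the question of [4] about nonlinear kernels. Take $T=d^{1-\eta}$, with $\eta>0$ small in terms of $\varepsilon$. A constant number of copies gives regret $\varepsilon$ for the linear kernel, whereas the non-affine kernels in (b) need $d^{\eta/2-o(1)}$ copies. For the Gaussian kernel and any polynomial horizon, vanishing regret needs $d^{1/2-o(1)}$ copies, and $\lceil\sqrt d\rceil$ copies suffice.

The sublinear bound in (a) cannot be achieved by linear predictors of bounded norm, such as those used in [4]. Take $x_t=y_tu$, with $u$ uniform in $\{\pm d^{-1/2}\}^d$, and Gaussian noise. Each coordinate of $u$ is observed at signal-to-noise ratio at most $Tm/(\sigma^2d)$. If $Tm=o(d)$, the posterior mean of $u$ has expected squared norm $o(1)$. Then $\mathbb E\langle w_t,u\rangle=o(1)$, so the loss is at least $\ell(0)-o(1)$. A small multiple of $u$ does strictly better.

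## 5 Proofs

### 5.1 Preliminary Result

**Lemma 4.** *Fix finitely many labels with positive probabilities $p_i$. Let $K$ be a kernel matrix of $\kappa$. Let $K'$ be positive semidefinite with $\max_{i,i'}|K_{ii'}-K'_{ii'}|\le\eta\le B^{-2}$. Then the optimal average losses over the balls of radius $B$ for $K$ and for $K'$ differ by at most $LB\sqrt\eta$.*

*Proof.* Put $M=(\sqrt{p_ip_{i'}}K_{ii'})$, and define $M'$ likewise. The achievable vectors of predictions, weighted by $\sqrt{p_i}$, are $M^{1/2}w$ and $M'^{1/2}w$ with $\|w\|\le B$. In operator norm,
$$\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}\le\sqrt\eta .$$
All predictions lie in $[-A-1,A+1]$, where $\ell$ is $L$-Lipschitz. ∎

### 5.2 Proof of Theorem 1

Choose a rule $f$ whose worst-case value is at most $V(\alpha)+\varepsilon/2$. Let $m_0\ge1$ bound the number of slots in each of its patterns.

*Stability.* Suppose a vertex $u$ has $l_u$ loops and $g_u$ other slots. Give it the feature $y^{b_u}\|x\|^{2l_u}x^{\otimes g_u}$. With the other vertices fixed, the product defining $t_F$ is a linear functional of this feature, of norm at most one.

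Let $M(P)$ list the means of these features over all vertices of all the patterns. It lies in a Euclidean ball whose radius does not depend on $d$. Changing the distribution at one vertex at a time gives
$$\sup_x|f(P,x)-f(P',x)|\le C_f\|M(P)-M(P')\|. \tag{1}$$

*Consecutive blocks are similar.* Discard the last $T\bmod J^J$ rounds, at a cost of $o(1)$. The blocks of levels $j=0,\dots,J$ form a $J$-ary tree. For a uniformly random round, let $M_j$ be the value of $M$ on the empirical distribution of its level-$j$ block.

The sequence $M_J,\dots,M_0$ is a bounded martingale, so
$$\sum_{j<J}\mathbb E\|M_j-M_{j+1}\|^2=O(1).$$
At a uniformly random level, the expected distance between a block and its parent is therefore $O(J^{-1/2})$. All but a $1/J$ fraction of the blocks share a parent with their predecessor. By (1), using the predecessor's empirical distribution in place of the block's own costs $O(J^{-1/2})$ per round. Choose $J$ to make this at most $\varepsilon/2$.

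*Estimation.* Blocks have length $\Omega(T)$, and $D\le T^{1/\alpha}$. Each $x_t$ is fixed in advance, so Lemma 1 applies at $x_t$. Every estimated density has mean squared error
$$O\Big(T^{-2}+\max_UT^{e(U)/\alpha-|U|}\Big)=o(1).$$

Finally, on a block with empirical distribution $P$, the predictor $f(P,\cdot)$ has average loss at most $\mathrm{opt}(P)+V(\alpha)+\varepsilon/2$. The blockwise optimal losses sum to at most the loss of any fixed comparator. ∎

### 5.3 Proof of Theorem 3

Put $\tau=1/\log d$. The adversary draws $P$ from a finitely supported prior, chosen below, and then draws independent examples $(x_t,y_t)$ from $P$. Suppose they lie in $\mathbb R^r$. The adversary presents the instances
$$\bar x_t=\frac{1-\tau}{\sqrt d}\,(Gx_t+\tau n_t),$$
where $G\in\mathbb R^{d\times r}$ and $n_t\in\mathbb R^d$ have independent standard Gaussian entries. The oracle noise is $N(0,\sigma^2I)$.

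Since $T$ is polynomial in $d$, Bernstein's inequality shows that with probability $1-o(1)$, uniformly in $P$ and $r$,
$$\Big|\frac{\langle\bar x_t,\bar x_{t'}\rangle}{(1-\tau)^2}-\langle x_t,x_{t'}\rangle-\tau^2\mathbf 1_{t=t'}\Big|\le\tau^2\qquad\text{for all }t,t' .$$
On this event all $\bar x_t$ lie in the unit ball. Off it, the adversary plays any legal sequence, which changes the bounds below by $o(1)$. By Lemma 4 and the continuity of $\kappa$, the expected average loss of the best comparator is at most $\mathbb E\,\mathrm{opt}(P)+o(1)$.

Fix a round, and call its example $(x_0,y_0)$. Give the learner all $m$ copies of $T$ training examples, which can only help it. The mean of the copies is a sufficient statistic. After rescaling, the prediction is thus a possibly randomized function of
$$O=\big(\gamma,(W_i,y_i)_{i=1}^T\big),\qquad\gamma=Gx_0+\tau n_0,\qquad W_i=\lambda Gx_i+N_i .$$
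Here the $N_i$ are independent standard Gaussian vectors, and $\lambda^2\le m/(\sigma^2d)$.

The next lemma says that, given the sparse densities, $O$ reveals almost nothing more about the label.

**Lemma 5.** *There is a sequence $\epsilon_d\to0$, and for each $d$ an $\alpha$-statistic $S$ and a number $\delta>0$, with the following property. Take any finitely supported prior. Let $\hat S\in[0,1]\times[-1,1]^N$ be a finite-valued random rounding of $S(P,x_0)$, made with independent randomness, such that $\|\hat S-S(P,x_0)\|_\infty\le\delta$.*

*Then the law of $(y_0,\hat S,O)$ is within total variation $\epsilon_d$ of a law that has the same $(y_0,\hat S)$-marginal and under which $y_0$ and $O$ are independent given $\hat S$.*

We first deduce the theorem. Round each coordinate of $S$, independently and without bias, to a grid of mesh at most $\delta$. For a table $a=(a_s)$ of predictions in $[-A,A]$ indexed by grid points, put
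$$g(a,P)=\mathbb E\big[\ell(y_0a_{\hat S})\mid P\big]-\mathrm{opt}(P).$$
The map $S\mapsto\mathbb E[a_{\hat S}\mid S]$ is Lipschitz, so it defines an $\alpha$-rule. By convexity, $\sup_Pg(a,P)\ge V(\alpha)$ for every table.

The tables form a compact convex set, and $g$ is continuous and convex in $a$. By compactness, finitely many distributions $P$ already give $\max_Pg(a,P)\ge V(\alpha)-1/d$ for all $a$. The minimax theorem then gives a prior on them with
$$\min_a\mathbb E\,g(a,P)\ge V(\alpha)-1/d .$$
The adversary uses this prior.

If $y_0$ and $O$ are independent given $\hat S$, then by convexity no prediction based on $O$ beats the table of its conditional means given $\hat S$. Losses are bounded, so Lemma 5 shows that the learner loses at least $\mathbb E\,\mathrm{opt}(P)+V(\alpha)-o(1)$ in every round. This proves Theorem 3. ∎

### 5.4 Proof of Lemma 5 for $\alpha<1$

Let $\frac{k-1}k<\alpha<\frac k{k+1}$. Put $\beta=\lambda\log d$ and $p=m\log^2d/(\sigma^2d)$. Then $\beta^2\le p\to0$, and $dp\ge1$ for large $d$. Since $D\ge d^{2c}$, we have $dp^2=D^{-1+o(1)}$. Hence
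$$Tdp^2\to0,\qquad T^{k+1}(dp^2)^k\to0. \tag{2}$$
All error terms below are uniform in the prior.

**Step 1: round the signal to bits.** Let $g_l$ be row $l$ of $G$, and put $u_{il}=\langle g_l,x_i\rangle/\log d$. With probability $1-o(1)$, all $|u_{il}|\le1$. Let $\xi_{il}$ be conditionally independent signs whose means are the $u_{il}$ clipped to $[-1,1]$. Replace $W_{il}=\beta u_{il}+N_{il}$ by $W'_{il}=\beta\xi_{il}+N_{il}$, and call the new observation $O'$.

Given $u=u_{il}\in[-1,1]$, the $\chi^2$-divergence of the new entry from the old one is
$$\mathbb E\,e^{\beta^2(\xi-u)(\xi'-u)}-1\le\beta^4,$$
where $\xi'$ is an independent copy of $\xi$. We used $e^t\le1+t+t^2$ for $|t|\le1$. The total Kullback–Leibler divergence is at most $Td\beta^4$, which tends to zero by (2). It therefore suffices to prove the lemma for $O'$.

**Step 2: pass to erasures.** Let $\Gamma$ be a random bipartite graph between the $T$ examples and the $d$ coordinates, with edge probability $p$. Put $E=(\gamma,y_1,\dots,y_T,\Gamma,\xi_\Gamma)$. Lemma 3 with $C=(\hat S,\gamma,y_1,\dots,y_T)$, together with the chain rule, gives
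$$I(y_0;O'\mid\hat S)\le I(y_0;E\mid\hat S). \tag{3}$$

**Step 3: the graph consists of small trees.** The expected number of cycles in $\Gamma$ is at most $\sum_{n\ge2}(Tdp^2)^n$.

A component with more than $k$ examples contains a tree with $k+1$ examples and $n\le k$ coordinates. For each $n$, the expected number of such trees is
$$O\big(T^{k+1}d^np^{k+n}\big)=O\big(T^{k+1}(dp^2)^k\big).$$
By (2), with probability $1-o(1)$ the graph is a forest with at most $k$ examples in each component. Fix such a $\Gamma$, and fix $(P,x_0)$.

**Step 4: small trees reveal only tree densities.** In the distribution of $\xi_{il}$, replace the clipped mean by $u_{il}$. This gives a signed measure at $\ell_1$-distance $(|u_{il}|-1)_+$ from the original. The law of $(\gamma,y_1,\dots,y_T,\xi_\Gamma)$ becomes a signed measure $\nu$, at a distance of at most
$$\mathbb E\prod_{(i,l)\in\Gamma}\max\{1,|u_{il}|\}-1\le\Big(\mathbb E\max\{1,|\mathcal N|/\log d\}^k\Big)^d-1=o(1).$$
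Here $\mathcal N$ is standard Gaussian. We used the independence of the rows $g_l$, Hölder's inequality, and the fact that each coordinate has degree at most $k$.

Put $s_0=\|x_0\|^2+\tau^2$, and let $\varphi_{s_0}$ be the density of $N(0,s_0I_d)$. At labels $\eta$ and bits $\zeta$, the density of $\nu$ is
$$2^{-T-|\Gamma|}\varphi_{s_0}(\gamma)\;\mathbb E\Big[\prod_i(1+\eta_iy_i)\prod_{(i,l)\in\Gamma}(1+\zeta_{il}u_{il})\ \Big|\ \gamma\Big].$$

The vector $\gamma$ is independent of the training examples. Given both, the variables $\langle g_l,x_i\rangle$ are jointly Gaussian and independent across $l$. Their means and covariances are
$$\frac{\gamma_l\langle x_i,x_0\rangle}{s_0}\qquad\text{and}\qquad\langle x_i,x_{i'}\rangle-\frac{\langle x_i,x_0\rangle\langle x_{i'},x_0\rangle}{s_0}.$$

Expand the products and apply Wick's formula at each coordinate. In a resulting monomial, each factor $\langle x_i,x_{i'}\rangle$ comes from a path $i,l,i'$ in $\Gamma$ with $i\ne i'$. Different factors use disjoint edges of $\Gamma$. A cycle or double edge among these factors would give a closed trail in $\Gamma$, which is impossible. So the factors form a forest whose components have at most $k$ vertices. Also, each $\langle x_i,x_0\rangle$ has exponent at most $d$.

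Let $S$ list $\|x_0\|^2$ and the densities of all trees with at most $k$ vertices and all $a_u\le d$. Averaging over the training examples shows that the density of $\nu$ is $\varphi_{s_0}(\gamma)$ times a polynomial in $\gamma$, $1/s_0$ and $S$.

Thus $\nu=\nu_\Gamma(S)$. Since $s_0\ge\tau^2$, this map is continuous in total variation on the compact box $[0,1]\times[-1,1]^N$. Choose $\delta$ so that changing $S$ by $\delta$ changes each of the finitely many maps $\nu_\Gamma$ by at most $1/d$.

**Conclusion.** Given $(P,x_0,y_0,\hat S)$, the law of $E$ is within $o(1)$ of a signed measure that depends only on $\hat S$. Hence the laws of $E$ given $(y_0,\hat S)$ and given $\hat S$ differ by $o(1)$. It follows that
$$\mathbb E\big|\mathbb P(y_0=1\mid\hat S,E)-\mathbb P(y_0=1\mid\hat S)\big|=o(1).$$
Binary entropy is uniformly continuous, so $I(y_0;E\mid\hat S)=o(1)$. Now (3) and Pinsker's inequality finish the proof. ∎

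### 5.5 Proof of Lemma 5 for $\alpha>1$

Let $j<\alpha<j+1$ with $j\ge1$. It suffices to find $S$ and $\delta$ such that any two pairs $(P,x_0)$ whose statistics differ by at most $2\delta$ give laws of $O$ at distance $o(1)$.

**Step 1: separate the diagonal.** With $z(\cdot)$ as in Section 3.3, put $z_i=z(x_i)$ and $\rho_i=\|x_i\|^2-\|z_i\|^2\in[0,1]$. This is a polynomial version of the Dovbysh–Sudakov decomposition [6].

Given the examples, $(\gamma,W_1,\dots,W_T)$ is a centered Gaussian vector. Its covariance is an affine function of the Gram matrix of $x_0,\dots,x_T$, and is at least $\tau^2I$. By Lemma 2(1), we can choose $N$, depending on $d$ but not on $(P,x_0)$, so that replacing this Gram matrix by $(\langle z_i,z_{i'}\rangle+\rho_i\mathbf 1_{i=i'})$ costs at most $1/d$ in total variation. The observation becomes
$$\gamma=Gz_0+\sqrt{\rho_0+\tau^2}\,n_0,\qquad W_i=\lambda Gz_i+\sqrt{1+\lambda^2\rho_i}\,N_i, \tag{4}$$
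together with the labels.

**Step 2: a compact parameter space.** The $n$-th largest eigenvalue of $\Sigma$ is at most $1/n$, and $q_N(t)\le Nt$ on $[0,1]$. So, in an eigenbasis of $\Sigma$, every $z(x)$ lies in the compact set
$$\mathcal Z=\Big\{z\in\ell_2:\ \|z\|\le1,\ \sum_n n\,z_{(n)}^2\le N\Big\}.$$

Let $\Omega$ be the space of triples $\omega=(\mu,z_0,\rho_0)$, where $\mu$ is a law of $(z,\rho,y)$ on $\mathcal Z\times[0,1]\times\{\pm1\}$, and $(z_0,\rho_0)\in\mathcal Z\times[0,1]$. With the weak topology on $\mu$, the space $\Omega$ is compact. Through its covariances, (4) defines a law $Q_\omega$ for every $\omega\in\Omega$. Nondegenerate Gaussian densities depend continuously in $L^1$ on their covariance, so $\omega\mapsto Q_\omega$ is continuous in total variation.

Define the *moments* of $\omega$ to be $\rho_0$ and the expectations of all monomials in $\langle z_u,z_{u'}\rangle$ ($u,u'\ge0$) and $y_u,\rho_u$ ($u\ge1$) that have degree at most $j$ in each $\rho_u$. Here the triples with $u\ge1$ are independent draws from $\mu$. Moments are continuous on $\Omega$. When $\omega$ comes from $(P,x_0)$, Lemma 2(2) writes each moment as a fixed linear combination of $\|x_0\|^2$ and $\alpha$-sparse densities.

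**Step 3: equal moments give close laws.** Suppose $\omega$ and $\omega'$ have the same moments. Attach to each draw a variable $I_u\sim\mathrm{Binomial}(j,\rho_u)$. The moments determine the joint law of the bounded arrays $(\langle z_u,z_{u'}\rangle)_{u,u'\ge0}$ and $(y_u,I_u)_{u\ge1}$. We can therefore couple the two infinite samples so that these arrays coincide.

We now argue as in Gromov's reconstruction theorem [9]. The map $z_u\mapsto z'_u$ extends to a linear isometry of the closed spans. Empirical measures converge almost surely, so this isometry carries the law of $(z,y,I)$ under $\omega$ to its law under $\omega'$. It also carries $z_0$ to $z_0'$.

The law (4) is invariant under isometries. We may thus assume that $z_0=z_0'$, that $(z,y)$ has the same law in both cases, and that the first $j$ moments of $\rho$ given $(z,y)$ agree.

Condition on $\gamma$ and on all the $z_i$, $y_i$ and $Gz_i$. It remains to compare two products of $T$ mixtures of $N(0,(1+\lambda^2\rho)I_d)$, in which corresponding mixing laws share $j$ moments.

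The density of $N(0,(1+\theta)I_d)$ relative to $N(0,I_d)$ is
$$\mathcal L_\theta(w)=(1+\theta)^{-d/2}\exp\Big(\frac{\theta\|w\|^2}{2(1+\theta)}\Big).$$
For complex $|\theta|\le1/(10\sqrt d)$, both $|\mathcal L_\theta(w)|$ and its reciprocal are at most
$$\mathcal M(w)=\exp\Big(1+\frac{|\,\|w\|^2-d\,|}{18\sqrt d}\Big).$$
Under $N(0,I_d)$, the expectation of $\mathcal M^3$ is bounded by an absolute constant.

By Cauchy's estimate, the $n$-th Taylor coefficient of $\mathcal L_\theta$ in $\theta$ is at most $\mathcal M(10\sqrt d)^n$ in modulus. Moreover $\sqrt d\,\lambda^2=O(D^{-1/2})$. Terms of degree at most $j$ cancel, so two corresponding mixture densities differ by $O(\mathcal MD^{-(j+1)/2})$. Each is at least $1/\mathcal M$. Their squared Hellinger distance is therefore $O(D^{-(j+1)})$.

Summing over the $T$ factors gives
$$\mathrm{TV}(Q_\omega,Q_{\omega'})\le\epsilon'_d:=C\sqrt{TD^{-(j+1)}}\longrightarrow0,$$
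where $C$ depends only on $j$ and $\sigma$.

**Step 4: finitely many moments suffice.** The pairs with $\mathrm{TV}(Q_\omega,Q_{\omega'})\ge2\epsilon_d'$ form a compact set, and some moment differs at each of them. So there are finitely many moments and a number $\delta'>0$ such that every such pair differs by more than $\delta'$ in one of these moments. Let $S$ contain the densities needed to express them, and take $\delta$ small enough. ∎

## 6 Future Work

Our bounds are asymptotic in $d$ for fixed accuracy, and we have not determined the limit at critical exponents. The rate at which $\alpha^*(\varepsilon)$ changes for the hinge loss with a linear kernel is also open. The trees produced by our gradient descent argument are much larger than the paths that suffice for the squared loss. Finally, our algorithm relies on the examples being fixed in advance. An adversary who sees $f_t$ can align $x_t$ with the noise stored in it, and the exponents for that game may be larger.

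## A Proof of Theorem 2: Upper Bounds by Gradient Descent

Approximate $\ell$ within $\eta$ on $[-A-1,A+1]$ by a polynomial $\tilde\ell$ that is convex on this interval. Bernstein polynomials do this. Let $g\ge2$ bound its degree. Approximate the kernel within $\eta$ by
$$\tilde\kappa(x,x')=\pi(\|x\|^2)\,\pi(\|x'\|^2)\,Q(\langle x,x'\rangle),$$
where $\pi$ and $Q$ are polynomials and $Q$ has nonnegative coefficients. For a dot-product kernel, take $\pi=1$ and truncate the series. For the Gaussian kernel, take Taylor polynomials of $e^{-t/s^2}$ and $e^{2t/s^2}$.

Run $n$ steps of projected gradient descent from zero on $\mathbb E_P\,\tilde\ell(yw(x))$, over the ball of radius $B$ in the space of $\tilde\kappa$. With a step size independent of $P$, the average iterate has optimization error $O(n^{-1/2})$, uniformly in $P$ and the dimension [16]. Clip its predictions to $[-A,A]$, which changes them by at most $B\sqrt\eta$. By Lemma 4, its excess loss in the original problem is at most
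$$2\eta+2LB\sqrt\eta+O(n^{-1/2}).$$

We claim that every iterate has the form $\pi(\|x\|^2)\sum_Fc_F\,t_F(P,x)$, over a fixed finite set of patterns. The coefficients $c_F$ are Lipschitz functions of finitely many densities that do not involve $x$. All patterns involved have at most $g\deg\pi$ loops per vertex.

To see this, note that the gradient at $w$ is the function
$$x\mapsto\mathbb E_{(x',y')\sim P}\big[y'\tilde\ell'(y'w(x'))\,\tilde\kappa(x',x)\big].$$
Expanding it attaches at most $g-1$ old patterns to one new vertex $x'$. This vertex receives at most $g$ factors $\pi(\|x'\|^2)$, and the old vertices receive no new loops.

A gradient step produces a function $w=\mathbb E[\phi(x',y')\tilde\kappa(x',\cdot)]$, where $\phi$ is a combination of the expressions $y'\tilde\ell'(\cdot)$ formed so far. Thus $\|w\|^2=\mathbb E[\phi(x',y')w(x')]$ has an expansion with the same bound on loops. Projection multiplies $w$ by $B/\sqrt{\max\{B^2,\|w\|^2\}}$, which is a Lipschitz function of $\|w\|^2$. The claim follows by induction.

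For the linear kernel, every pattern in an iterate is a tree with $\sum_ua_u=1$. Attaching such trees to a new vertex again gives a tree. Finitely many trees are all $\alpha$-sparse for some $\alpha<1$, so $\alpha^*(\varepsilon)<1$.

For the other kernels, Lemma 2(3) gives $\alpha^*(\varepsilon)\le\max\{1,g\deg\pi\}$. This equals $1$ for dot-product kernels and is finite for Gaussian kernels. For the squared loss we take $g=2$, and accuracy $\eta=\Theta(\varepsilon^2)$ is reached with $\deg\pi=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. ∎

## B Proof of Theorem 2(a): The Squared Loss

Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of the first kind of degree $n$, and put $B_0=\min\{B,1\}$.

**Upper bound.** For $k<5$, the zero rule gives a constant bound. Otherwise let $n=\lfloor(k-1)/4\rfloor$ and $c=\tan^2\frac\pi{4n+2}$. The function
$$r(\lambda)=(-1)^n\sqrt{\frac c{\lambda+c}}\ \mathrm{Ch}_{2n+1}\Big(\sqrt{\frac{\lambda+c}{1+c}}\Big)$$
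is a polynomial of degree $n$. It satisfies $r(0)=1$, and $r(\lambda)^2\le c/(\lambda+c)$ on $[0,1]$.

Since $\operatorname{tr}\Sigma\le1$, fewer than $n$ eigenvalues $\lambda_i$ exceed $1/n$. Put
$$\bar r(\lambda)=r(n\lambda)\prod_{\lambda_i>1/n}\Big(1-\frac\lambda{\lambda_i}\Big),\qquad p(\lambda)=\frac{1-\bar r(\lambda)}\lambda,\qquad c'=\frac cn .$$
At every eigenvalue, $\bar r(\lambda_i)^2\le c'/(\lambda_i+c')$.

The risk of a linear predictor is $\mathcal R(w)=1-2\langle v,w\rangle+\langle w,\Sigma w\rangle$, and $v$ lies in the range of $\Sigma$. In an eigenbasis,
$$\mathcal R(p(\Sigma)v)=1-\sum_{\lambda_i>0}v_i^2\,\frac{1-\bar r(\lambda_i)^2}{\lambda_i}\le1-\sum_i\frac{v_i^2}{\lambda_i+c'}=\min_w\big\{\mathcal R(w)+c'\|w\|^2\big\}.$$
The right side is at most $\mathrm{opt}(P)+O(B^2/k^3)$.

The polynomial $p$ depends on $P$. However, it has degree less than $2n$, and its coefficients are bounded in terms of $n$. So a fixed finite net contains a polynomial that is as good, up to any prescribed error.

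For each polynomial in the net, its prediction and its risk are linear combinations of densities of paths with at most $4n+1\le k$ vertices. Average the predictions with weights proportional to $\exp(-M\mathcal R(p(\Sigma)v))$, for a large constant $M$, and clip to $[-1,1]$. This is an $\alpha$-rule. By convexity, its excess loss is $O(B^2/k^3)$.

**Lower bound.** Let $n=k+1$, and let $s_i=\cos\frac{(i-1)\pi}{2k+1}$ for $i=1,\dots,n$. Let $g=(g_1,\dots,g_n)$ be standard Gaussian, with blocks $g_i\in\mathbb R^7$, and put
$$x=(s_1g_1,\dots,s_ng_n)/\|g\| .$$
Let $w$ have entry $w_i$ in the first coordinate of block $i$ and zeros elsewhere, with $\|w\|=B_0$. Draw the label with mean $\langle w,x\rangle$. The excess loss of a rule $f$ is then $\mathbb E(f-\langle w,x\rangle)^2$.

Put $\Lambda=\mathrm{diag}(s_i^2I_7)$. In a forest density, replace each label $y_u$ by $\langle w,x_u\rangle$. Moments of the uniform distribution on a sphere are constant multiples of sums over pairings. Pairing the slots at each vertex splits the forest into simple paths whose ends are $x$ or $w$. Hence every $\alpha$-sparse density is a polynomial in
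$$\langle x,\Lambda^lx\rangle,\qquad\langle x,\Lambda^lw\rangle,\qquad\langle w,\Lambda^lw\rangle\qquad(1\le l\le k).$$

Let $t_i$ be the first coordinate of $g_i$, and put $\rho_i=\|g_i\|^2$ and $c_i=s_iw_i$. Let $h$ be the component of $c=(c_i)$ orthogonal to the vectors $(s_i^{2l}c_i)_i$, $1\le l\le k$. By the preceding paragraph, $\|g\|f$ is a function of $(t,\rho)$ that does not change when $t$ moves along $h$ with $\rho$ fixed.

The joint density of $(t,\rho)$ is proportional to $\prod_ie^{-\rho_i/2}(\rho_i-t_i^2)_+^2$. Its logarithmic derivative along $h$ is
$$\Xi=-4\sum_i\frac{h_it_i}{\rho_i-t_i^2}.$$
The denominators are independent $\chi^2_6$ variables, independent of $t$, with inverse second moment $1/8$. So $\mathbb E\,\Xi^2=2\|h\|^2$. Integration by parts in $t$ gives
$$\mathbb E\big[(\|g\|f-\langle c,t\rangle)\,\Xi\big]=\langle c,h\rangle=\|h\|^2 .$$
Since $\|g\|$ is independent of $x$, Cauchy–Schwarz yields
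$$7n\,\mathbb E(f-\langle w,x\rangle)^2=\mathbb E\big(\|g\|f-\langle c,t\rangle\big)^2\ge\|h\|^2/2 .$$

It remains to choose $w$. By definition, $\|h\|^2$ is the minimum of $\sum_iw_i^2s_i^2r(s_i^2)^2$ over polynomials $r$ of degree at most $k$ with $r(0)=1$. Lagrange interpolation gives
$$r(0)=\sum_ie_i\,s_i\,r(s_i^2),$$
with coefficients $e_i$ of alternating sign. Apply this identity to the polynomial defined by $s\,r(s^2)=\mathrm{Ch}_{2k+1}(s)$. It shows that $\sum_i|e_i|=2k+1$.

Take $w_i^2=B_0^2|e_i|/(2k+1)$. Cauchy–Schwarz gives $\|h\|^2\ge B_0^2/(2k+1)^2$. Therefore
$$V(\alpha)\ge\frac{B_0^2}{14(k+1)(2k+1)^2}.\qquad∎$$

## C Proof of Theorem 2(b): The Lower Bound

Let $x=X/2$, where $X=(X_0,\dots,X_4)$ has one of four equally likely types. All signs are independent and uniform.

| Type | $X$ | $y$ |
|---|---|---|
| 1 | $(1,\pm1,0,0,0)$ | $+1$ |
| 2 | $(1,0,\pm1,0,0)$ | $-1$ |
| 3 | $(1,\pm1,0,\pm1,0)$ | $-1$ |
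| 4 | $(1,0,\pm1,0,\pm1)$ | $+1$ |

On the support,
$$y=X_0^{n-2}\big(X_1^2-X_2^2-2X_3^2+2X_4^2\big).$$
This homogeneous polynomial of degree $n$ belongs to the kernel space when $\beta_n>0$. Choose $a^*$ with $\ell(a^*)<(\ell(0)+\inf\ell)/2$. For large enough $B$, we have $\mathrm{opt}(P)\le\ell(a^*)$.

For $\alpha\le1$, every $\alpha$-sparse pattern is a forest. Let $x$ have type 1. Split each edge $\langle x_u,x_{u'}\rangle$ into its part on coordinates $0,1$ and its remainder, and expand. In a forest, any nonempty set of remainder edges has a vertex that meets exactly one of them. Negating coordinates $2,3,4$ at this vertex preserves $P$ and negates the term. So all such terms vanish.

Thus $t_F(P,x)$ depends on $P$ only through the law of $(y,X_1)$. For a point of type 2, it depends in the same way on the law of $(y,X_2)$. These two laws are equal.

Every rule therefore makes the same prediction at corresponding points of types 1 and 2, which have opposite labels. By convexity, its average loss on these two types is at least $\ell(0)$. Hence, for all $\alpha\le1$,
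$$V(\alpha)\ge\frac{\ell(0)+\inf\ell}2-\ell(a^*)>0.\qquad∎$$

## D Proof of Theorem 2(c): The Lower Bound

Fix $j\ge1$, and let $I\sim\mathrm{Binomial}(j+1,\frac12)$. Let $\mu_+$ and $\mu_-$ be the laws of $I/(j+1)$ given that $I$ is even and odd, respectively. Their difference is a finite difference of order $j+1$. So they share their first $j$ moments, and
$$\Delta_j:=\int e^{-\rho/s^2}\,d(\mu_+-\mu_-)(\rho)=2^{-j}\big(1-e^{-1/((j+1)s^2)}\big)^{j+1}=e^{-O(j\log(j+1))}.$$

For $\omega=\pm1$, define $P_\omega$ on $\mathbb R^r$ as follows. Draw a uniform label $y$, draw $\rho\sim\mu_{\omega y}$, and let $x$ be $\sqrt\rho$ times a uniformly random coordinate vector.

Let $\alpha\le j+1$, and let $x$ be in the support. Any density with a non-loop edge, or with some $a_u>0$, is at most $1/r$ in absolute value. The other $\alpha$-sparse densities are products of moments $\mathbb E[y^b\rho^l]$ with $l\le j$, and these do not depend on $\omega$.

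As $r\to\infty$, a fixed rule therefore predicts the same function of $\|x\|^2$ under both distributions, up to $o(1)$. After averaging over $\omega$, the label is uniform and independent of $x$. So the rule loses at least $\ell(0)-o(1)$ under one of the two distributions.

The comparator $c\,\omega\,\kappa(0,\cdot)$ has norm $c$. Under either $P_\omega$, its loss is
$$\ell(0)+c\,\ell'(0)\Delta_j/2+o(c)\qquad\text{as }c\downarrow0 .$$
Thus $V(j+1)>0$ for every $j$, and $\alpha^*(\varepsilon)\to\infty$.

For the squared loss, this comparator loses at most $1-c\Delta_j+c^2$. Taking $c=B_0\Delta_j/2$ gives
$$V(j+1)\ge B_0\Delta_j^2/4=e^{-O(j\log(j+1))}.$$
Hence $\alpha^*(\varepsilon)=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. ∎
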